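\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{The best possible pointwise improvement in minimax estimation of the entropy of normal populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best affine equivariant estimator of the entropy of two normal populations with ordered means and a common variance is minimax but inadmissible. The known equivariant improvements are small: with $n$ observations from each population, equal means and squared error loss, they remove at most a fraction of order $1/n$ of the risk. We determine the largest fraction that an arbitrary minimax estimator can remove at a fixed, prescribed parameter point. For a class of smooth bowl shaped losses that includes squared error and linex loss, it is asymptotic to $(\Lambda/4\pi)\sqrt{\ln n/(2n)}$ as $n\to\infty$. The constant $\Lambda$ does not depend on the loss and is the minimal Fisher information in a class of normal mixtures. It lies between $3.07$ and $4$ when the prescribed means differ, and it is larger by at least $4/3$ when they are equal. The proof consists of a lower bound for the risk of every minimax estimator and a matching construction. It also covers the classical problem of estimating a normal variance with unknown mean.

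\medskip\noindent\textbf{Keywords:} Shannon's entropy; Order restriction; Minimax estimator; Relative risk improvement; Fisher information
\end{abstract}

\section{Introduction}
The Shannon entropy of a random variable $X$ with density $f$ is $-E\ln f(X)$. For normal populations with a common variance $\sigma^2$ it is an affine function of $\tau=\ln\sigma$. Its estimation is therefore a version of the variance problem, in which Stein \cite{stein} found that the sample mean can be used to improve the best affine equivariant estimator (BAEE).

Brewster and Zidek \cite{bz} gave a smooth improvement, and Kubokawa \cite{kub} placed both improvements in one class. Maruyama \cite{mar} recently obtained a closed form minimaxity condition for a family of simple Bayes estimators. Misra, Singh and Demchuk \cite{msd} and Mondal and Patra \cite{mp2} treated the entropy of a multivariate normal law. Patra, Kayal and Kumar \cite{pkk} studied the common variance of two populations with ordered means. Our starting point is the paper of Mondal and Patra \cite{mp}, which gives Stein and Brewster--Zidek type estimators of the entropy in this ordered model. Their simulations show a relative risk improvement that falls as the sample size grows, which raises the question of how fast it has to fall.

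Rukhin \cite{ruk87} studied the size of the improvement numerically for scale equivariant estimators of a variance and found it to be a few percent. Its asymptotic behaviour is studied in \cite{ruk92}. The work closest to ours is that of Shinozaki \cite{shi}. He gave up scale equivariance, made the amount of shrinkage depend on the position of the usual estimate relative to a specified value of $\sigma^2$, proved domination results, and reported larger simulated gains near that value. The idea of aiming a minimax estimator at a specified variance is his. To our knowledge, neither the best order of such a gain nor an asymptotically sharp bound for all minimax estimators was known, with or without an order restriction. We obtain the order and characterize the constant. The question is in the spirit of Bickel \cite{bic}, where a gain at one point is paid for by an increase in the maximum risk. Here no increase is allowed.

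Let $X_{i1},\dots,X_{in}$, $i=1,2$, be independent samples from $N(\mu_i,\sigma^2)$, where $\mu_1\le\mu_2$. Let $X_1,X_2$ be the sample means and $S^2$ the pooled sum of squares, so that $V=S^2/\sigma^2\sim\chi^2_{2n-2}$. The entropy of the system is $1+\ln(2\pi)+2\tau$. We estimate $\tau$ under a loss $L(\delta-\tau)$ with the following properties.
\begin{enumerate}
\item[(C1)] $L(0)=0$, and $L$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.
\item[(C2)] $L$ has three continuous derivatives, $L''(0)>0$, and $|L'''(t)|\le Ce^{C|t|}$ for some $C$.
\end{enumerate}
Examples are $L_1(t)=t^2$ and the linex loss $L_2(t)=e^{a_1t}-a_1t-1$, $a_1\neq0$. The BAEE is $\delta_0=\ln S+d_0$, where $d_0$ minimizes $EL(\ln\sqrt V+d)$. Denote its constant risk by $R_0$. For strictly convex losses $R_0$ is the minimax risk under the ordering (\cite{mp}, Theorem 1.2). Accordingly we call an estimator \emph{minimax} if its risk is nowhere larger than $R_0$. Only this inequality is used below. The relative risk improvement of $\delta$, written as a fraction, is
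\[
\mathrm{RRI}(\delta;\underline\mu,\sigma)=1-R(\delta;\underline\mu,\sigma)/R_0 .
\]

\begin{theorem}\label{main}
Let $L$ satisfy (C1) and (C2), and fix $\mu_1^0\le\mu_2^0$ and $\sigma_0>0$. As $n\to\infty$,
\[
\sup_{\delta\ \mathrm{minimax}}\mathrm{RRI}(\delta;\underline\mu^0,\sigma_0)\sim\frac{\Lambda}{4\pi}\sqrt{\frac{\ln n}{2n}},
\]
where $\Lambda=\Lambda_<$ if $\mu^0_1<\mu^0_2$ and $\Lambda=\Lambda_=$ if $\mu_1^0=\mu_2^0$. These are absolute constants, given by the variational problems of Section \ref{s3}, and
\[
\frac{16}{3\sqrt3}\le\Lambda_<\le4,\qquad \Lambda_<+\frac43\le\Lambda_=\le4+2\sqrt2 .
\]
\end{theorem}

The rate can be understood as follows. Stein's effect provides a relative gain of order $1/n$ over a range of $\tau$ whose length is of order one. Without losing minimaxity, this gain can be moved into a window of width of order $(n\ln n)^{-1/2}$, but into no narrower one.

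Section \ref{s2} shows that a simple modification of the estimator of \cite{mp} already reaches the order $n^{-1/2}$. Section \ref{s3} introduces a canonical model and the limiting problem. Section \ref{s4} contains the construction and Section \ref{s5} the lower bound for the risk. In Section \ref{s6} we combine them and bound the constant. Two lemmas are proved in the appendix.

\section{A simple improved estimator of $\tau$}\label{s2}
Two ordered minimax estimators can be combined with a guess of $\tau$.

\begin{lemma}\label{med}
Let $L$ satisfy (C1), let $\delta^-\le\delta^+$ be minimax, and let $\tau_0\in\R$. Then the median $\delta$ of $\delta^-,\tau_0,\delta^+$ is minimax.
\end{lemma}
\pf If $\tau\le\tau_0$, then either $\delta=\delta^+$ or $\tau\le\delta\le\delta^+$. Hence $L(\delta-\tau)\le L(\delta^+-\tau)$. If $\tau\ge\tau_0$, compare with $\delta^-$ in the same way. \epf

For the rest of this section take $L=L_1$, and let $\psi$ and $\psi_1$ be the digamma and trigamma functions. Then $d_0=-\frac12[\ln2+\psi(n-1)]$ and $R_0=\psi_1(n-1)/4$. Put $W=(X_2-X_1)/S$ and
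\[
\delta_1=\ln S+\tfrac12\ln(1+nW^2/2)-\tfrac12[\ln2+\psi(n-\tfrac12)].
\]
Let $\delta^-=\min\{\delta_0,\delta_1\}$ on $\{W>0\}$, let $\delta^+=\max\{\delta_0,\delta_1\}$ on $\{W<0\}$, and let each equal $\delta_0$ elsewhere. Both are minimax by \cite{mp}, Section 2. The estimator $\delta_S$ of that paper equals $\delta^-$ for $W>0$ and $\delta^+$ for $W<0$.

\begin{theorem}
Let $L=L_1$.
\begin{enumerate}
\item[(i)] When $\mu_1=\mu_2$, every estimator of the form $\ln S+\phi(W)$ has RRI at most $1-\psi_1(n-\frac12)/\psi_1(n-1)\sim1/(2n)$, and $\delta_S$ attains exactly half of this bound.
\item[(ii)] The median of $\delta^-,\ln\sigma_0,\delta^+$ is minimax for every $n\ge2$. Its RRI at $\mu_1=\mu_2$, $\sigma=\sigma_0$ is asymptotic to $1/(\pi\sqrt{en})$.
\end{enumerate}
\end{theorem}
\pf Let $\mu_1=\mu_2$. Then $\delta_1-\tau$ is independent of $W$, with mean zero and variance $\psi_1(n-\frac12)/4$. This gives the bound in (i). The sign of $W$ is symmetric and independent of $(\delta_0,\delta_1)$, so the risk of $\delta_S$ is the average of the risks of $\delta_0$ and $\delta_1$.

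Minimaxity in (ii) follows from Lemma \ref{med}. Let $\sigma=\sigma_0$ and write the median as $\delta_0+d$. Put $\xi=\delta_0-\tau$, $\ep=(4n-4)^{-1/2}$ and $Z=\sqrt{n/2}\,(X_2-X_1)/\sigma$. Then $(\delta_1-\delta_0)/\ep^2-(Z^2-1)\to0$ in probability. Hence $(\xi/\ep,d/\ep^2)$ converges in law, with bounded fourth moments, to $(N,D)$, where $N$ is standard normal and independent of $Z$, and
\[
D=(Z^2-1)\big[1(Z<-1,\,N<0)+1(0<Z<1,\,N>0)\big].
\]
The reduction in risk is $-2E\xi d-Ed^2\sim-2\ep^3E(ND)=2\ep^3/(\pi\sqrt e)$, and $R_0\sim\ep^2$. \epf

\section{The canonical model and the limiting problem}\label{s3}
From now on we observe independent
\begin{equation}\label{can}
Y\sim N_p(\theta,e^{2\tau}I),\qquad S^2\sim e^{2\tau}\chi^2_m,\qquad(\theta,\tau)\in K_m\times\R .
\end{equation}
Here $p\ge1$ is fixed and $m\to\infty$. We assume that
\[
K\cap\{|\theta|\le c_0\sqrt m\}\subset K_m\subset K
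\]
for some $c_0>0$ and some closed convex cone $K$ with nonempty interior. The prescribed point is $(\theta,\tau)=(0,0)$. The problem of Theorem \ref{main} takes this form with $p=2$, $m=2n-2$, $Y=\sqrt n(\underline X-\underline\mu^0)/\sigma_0$, and $S/\sigma_0$ in place of $S$. The cone is $\R^2$ if $\mu_1^0<\mu_2^0$ and a half-plane if $\mu_1^0=\mu_2^0$.

We assume (C1) and (C2) and rescale the loss so that $L''(0)=2$. The letters $c,C$ denote positive constants that do not depend on $m$ or on the parameters, and $O(\ep^\infty)$ means $O(\ep^j)$ for every $j$. Put
\[
\ep=(2m)^{-1/2},\qquad\xi=\delta_0-\tau,\qquad \Delta(\theta,\tau)=\ep^{-4}\{R_0-R(\delta;\theta,\tau)\}.
\]
Let $k$ be the density of $\xi$, and define the Stein kernel
\[
u(x)=\frac1{2\ep^2k(x)}\int_x^\infty L'(z)k(z)\,dz .
\]

\begin{lemma}\label{noise}
For all large $m$ the following hold.
\begin{enumerate}
\item[(i)] The density of $\xi/\ep$ is at most $Ce^{-c|x|}$, and its $L^1$ distance from the standard normal density is $O(\ep)$. In particular $E|\xi|^je^{C|\xi|}=O(\ep^j)$ for fixed $j,C$, and $R_0\sim\ep^2$.
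\item[(ii)] $E(u(\xi)-1)^2=O(\ep^2)$, and $E[L'(\xi)F(\xi)]=2\ep^2E[u(\xi)F'(\xi)]$ for bounded Lipschitz $F$.
\end{enumerate}
\end{lemma}
\pf See the appendix. \epf

Thus $\mathrm{RRI}=(1+o(1))\ep^2\Delta$. We shall also use
\begin{equation}\label{rate}
\frac{\ep\sqrt{\ln(1/\ep)}}{2\pi}\sim\frac1{4\pi}\sqrt{\frac{\ln m}m}.
\end{equation}

A dot denotes differentiation in the last argument. Let $w(y,s)=(1+e^{-2s}|y|^2)^{-1}$. We have $w(y,t)\le e^{2|t-\tau|}w(y,\tau)$ and $w(\theta+e^\tau z,\tau)\le2(1+|z|^2)w(\theta,\tau)$. The score of $Y=\theta+e^\tau Z$ for $\tau$ is $|Z|^2-p$. Consequently, if $F,\dot F$ are continuous and $|F|+|\dot F|\le Cw$, then $\Psi=E_{\theta,\tau}F(Y,t)$ satisfies
\begin{equation}\label{lip}
|\Psi|+|\partial_\tau\Psi|+|\partial_t\Psi|\le Ce^{2|t-\tau|}w(\theta,\tau).
\end{equation}

\subsection{Feasible pairs}
For a function $g(y,s)$, and for a pair $(g_-,g_+)$ of such functions, put
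\[
\A g(\theta,s)=-E_{\theta,s}\big[2\dot g(Y,s)+g(Y,s)^2\big],\qquad J(\theta)=2E_{\theta,0}\big[g_-(Y,0)-g_+(Y,0)\big].
\]
Informally, $\A g$ is the limit of $\Delta$ for the estimator $\delta_0+\ep^2g(Y,\delta_0)$. The function $J$ is the additional gain, integrated over $\tau$, from switching from $g_-$ to $g_+$ at $\delta_0=0$.

\begin{defn}
Let $g_\pm,\dot g_\pm,\ddot g_\pm$ be continuous and bounded in absolute value by a multiple of $w$. The pair is feasible if
\[
\A g_-\ge0\ \text{on }K\times(-\infty,0],\qquad\A g_+\ge0\ \text{on }K\times[0,\infty),\qquad J\ge0\ \text{on }K .
\]
It is strictly feasible if, for some $c>0$, these inequalities hold with right sides $cw$, $cw$ and $cw(\cdot,0)$. Let $\Lambda(K)$ be the supremum of $J(0)$ over feasible pairs.
\end{defn}

\begin{lemma}\label{strict}
For small $a>0$ the pair $(-aw,-2aw)$ is strictly feasible. The supremum of $J(0)$ over strictly feasible pairs is $\Lambda(K)$.
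\end{lemma}
\pf Since $\dot w=2w(1-w)$, we have $\A(-aw)=4aE[w(1-w)]-a^2Ew^2$. The first expectation is a positive continuous function of $e^{-s}\theta$. For $e^{-s}|\theta|\ge2$, the event $|Y-\theta|\le e^s$ contributes at least $cw(\theta,s)$ to it. Hence $Ew\ge E[w(1-w)]\ge cw(\theta,s)$ everywhere, while $Ew^2\le Ew\le Cw(\theta,s)$. This proves the first claim. The map $g\mapsto\A g$ is concave, so a convex combination of a feasible pair with this pair, the latter having positive weight, is strictly feasible. \epf

\subsection{The dual problem}
Let $\varphi_s$ be the density of $N_p(0,e^{2s}I)$. The \emph{mixture} of a measure $\Pi=\pi_s(d\theta)\,ds$ on $K\times\R$ is $q(y,s)=\int\varphi_s(y-\theta)\,\pi_s(d\theta)$. If $q$ has a version that is locally absolutely continuous in $s$ for almost every $y$, we use that version and put
\[
I(q)=\iint\frac{\dot q(y,s)^2}{q(y,s)}\,dy\,ds,
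\]
with $0/0=0$. Otherwise $I(q)=\infty$.

\begin{defn}
Let $\mathcal P(K)$ consist of the measures $\Pi$ such that $\int(1+|\theta|^4)\,d\Pi<\infty$, $I(q)<\infty$, and $\pi_s(\{0\})\ge1$ for all $s$ in some interval $[-h,h]$, $h>0$. Let $\Lambda^*(K)$ be the infimum of $I(q)$ over $\mathcal P(K)$.
\end{defn}

\begin{lemma}\label{dual}
$\Lambda^*(K)\le\Lambda(K)$.
\end{lemma}
\pf See the appendix. \epf

The connection between Bayes risk and the Fisher information of a marginal density goes back to Brown \cite{bro}; see also \cite{bic}.

\section{An oscillating improved estimator}\label{s4}
Fix a strictly feasible pair and $\gamma\in(0,\frac14)$. An abrupt switch from $g_-$ to $g_+$ would spread the gain $J$ over a window of width $\ep$. We narrow the window by deconvolving a smooth version of Fej\'er's kernel.

Choose an even Schwartz function $f\ge0$ with $\int f=1$ and $f(0)\ge(1-\gamma)/(2\pi)$, whose transform $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$ vanishes outside $[-1,1]$. One may take the normalized square of the inverse transform of a smooth even function that is supported in $[-\frac12,\frac12]$ and is close in $L^2$ to the indicator of that interval. Put
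\[
\Omega=\sqrt{(1-4\gamma)\ln(1/\ep)},\qquad b=\ep^{1-\gamma},\qquad f^\sharp(x)=\frac1{2\pi}\int\hat f(\omega/\Omega)\,e^{\omega^2/2+i\omega x}\,d\omega .
\]
Then $f^\sharp$ is real, $\int f^\sharp=1$, and for a standard normal $N$,
\begin{equation}\label{deconv}
Ef^\sharp(x+N)=\Omega f(\Omega x)\ge0 .
\end{equation}
Integration by parts gives, for every $j$,
\[
(1+|x|)^j|f^\sharp(x)|\le C_j\Omega^{j+1}e^{\Omega^2/2}\le C_j'\ep^{-1/2+\gamma}.
\]
In particular $c_m=\int_{|x|\le b/\ep}f^\sharp=1+O(\ep^\infty)$. Define a Lipschitz function $H$ by $H(-\infty)=0$ and
\[
H'(t)=\frac{1-\gamma}{c_m\ep}f^\sharp(t/\ep)\,1(|t|\le b)+\frac\gamma{8b}\,1(|t|\le4b).
\]
The second term will absorb the approximation errors. We have $H=0$ on $(-\infty,-4b]$, $H=1$ on $[4b,\infty)$, and
\begin{equation}\label{H}
\begin{gathered}
|H|\le C\ep^{-1/2+\gamma},\quad|H'|\le C\ep^{-3/2+\gamma}\quad\text{everywhere},\\
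0\le H\le1,\quad0\le H'\le1/b\quad\text{for }|t|>b .
\end{gathered}
\end{equation}
Our estimator is
\begin{equation}\label{est}
\delta_*=\delta_0+\ep^2g(Y,\delta_0),\qquad g(y,t)=(1-H(t))\,g_-(y,t)+H(t)\,g_+(y,t).
\end{equation}

\begin{theorem}\label{constr}
Assume (C1) and (C2), and fix a strictly feasible pair and $\gamma\in(0,\frac14)$. For all sufficiently large $m$, the estimator $\delta_*$ has risk at most $R_0$ on all of $K\times\R$, and
\[
\Delta(0,0)\ge(1-\gamma)^2J(0)\,\frac{\Omega}{2\pi\ep}.
\]
\end{theorem}
\pf Let $\theta\in K$, $\bar w=w(\theta,\tau)$ and $D=g_--g_+$. All error terms below are uniform in $(\theta,\tau)$. Since $|\ep^2g|\le C\ep^{3/2}$, Taylor's formula and Lemma \ref{noise}(ii), applied conditionally on $Y$, give
\begin{equation}\label{exp}
\Delta=-E\big[2u(\xi)\dot g(Y,\delta_0)+(1+r)g(Y,\delta_0)^2\big],\qquad|r|\le C(\ep+|\xi|)e^{C|\xi|}.
\end{equation}
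Here $\dot g=(1-H)\dot g_-+H\dot g_+-H'D$. Also $E[w(Y,\delta_0)\mid\xi]\le Ce^{2|\xi|}\bar w$ by (\ref{lip}).

\emph{Case 1: $|\tau|\le2b$.} By (\ref{H}),
\[
\Delta=2E\big[u(\xi)H'(\tau+\xi)D(Y,\tau+\xi)\big]+O(\ep^{-1+2\gamma})\bar w .
\]
By (\ref{lip}), $2E_{\theta,\tau}D(Y,\tau+x)=J(\theta)+O((b+|x|)e^{2|x|})\bar w$. We replace in turn $2D$ by $J(\theta)$, $u(\xi)$ by $1$, and $\xi$ by $\ep N$. By Lemma \ref{noise}, each replacement costs at most $O(b\sup|H'|)\bar w=O(\ep^{-1/2})\bar w$. Both $\ep^{-1/2}$ and $\ep^{-1+2\gamma}$ are $o(1/b)$. Therefore (\ref{deconv}) gives
\[
\Delta=J(\theta)\Big[(1-\gamma)\frac\Omega\ep f\Big(\frac{\Omega\tau}\ep\Big)+\frac\gamma{8b}\Big]+o(1/b)\,\bar w .
\]
Since $J(\theta)\ge c\bar w$, for large $m$ we get
\[
\Delta\ge(1-\gamma)J(\theta)\frac\Omega\ep f\Big(\frac{\Omega\tau}\ep\Big)\ge0 .
\]
At $(0,0)$ this is the asserted bound.

\emph{Case 2: $|\tau|>2b$.} The event $|\xi|\ge b$ has probability $O(\ep^\infty)$. By (\ref{H}) and the Cauchy--Schwarz inequality, it contributes $O(\ep^\infty)\bar w$ to (\ref{exp}). On its complement $t=\tau+\xi$ satisfies $|t|>b$, so the second line of (\ref{H}) applies. Replacing $u(\xi)$ by $1$ and $r$ by $0$ there costs $O(\ep/b)\bar w=o(\bar w)$. For fixed $t$ with $|t-\tau|<b$, convexity of the square and (\ref{lip}) give
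\begin{align*}
-E_{\theta,\tau}[2\dot g(Y,t)+g(Y,t)^2]\ge{}&(1-H(t))\,\A g_-(\theta,\tau)+H(t)\,\A g_+(\theta,\tau)\\
&+2H'(t)E_{\theta,\tau}D(Y,t)-Cb\bar w .
\end{align*}
If $H(t)>0$, then $\tau>-5b$, and so $\A g_+(\theta,\tau)\ge c\bar w$. This is strict feasibility when $\tau\ge0$, and otherwise it follows by comparison with $\tau=0$ through (\ref{lip}). Likewise $H(t)<1$ implies $\A g_-(\theta,\tau)\ge c\bar w$. If $H'(t)>0$, then $|\tau|<5b$ and $2E_{\theta,\tau}D(Y,t)=J(\theta)+O(b)\bar w\ge0$. Hence $\Delta\ge(c-o(1))\bar w>0$. \epf

\section{A lower bound for the risk of minimax estimators}\label{s5}
We first bound the gain integrated over $\tau$. We then pass from the integral to a single point by the trapezoidal rule, whose other terms can be dropped because the gain is nonnegative.

\begin{lemma}[\cite{tw}, Theorem 5.1]\label{trap}
Let $F$ be analytic in the strip $|\mathrm{Im}\,z|<a$ and tend to zero there uniformly as $|z|\to\infty$. Suppose that $\int|F(\tau+ix)|\,d\tau\le M$ for all $|x|<a$. Then for every $d>0$,
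\[
\Big|d\sum_{j\in\mathbb Z}F(jd)-\int F(\tau)\,d\tau\Big|\le\frac{2M}{e^{2\pi a/d}-1}.
\]
\end{lemma}

\begin{theorem}\label{bound}
Assume (C1) and (C2). Uniformly over all estimators, randomized or not, whose risk is at most $R_0$ on $K_m\times\R$,
\[
\Delta(0,0)\le(\Lambda^*(K)+o(1))\frac{\sqrt{\ln(1/\ep)}}{2\pi\ep}.
\]
\end{theorem}
\pf Fix $\Pi\in\mathcal P(K)$, with interval $[-h,h]$ and information $I=I(q)$, and fix $\kappa\in(0,\frac14)$. Constants may depend on $\Pi$ and $\kappa$ but not on the estimator $\delta$. Any randomization is included in the expectations and suppressed in the notation.

\emph{Step 1: truncation.} Choose $B>0$ such that $L''\ge2(1-\kappa)$ on $[-2B,2B]$. Let $\ep^2g(Y,\delta_0)$ be $\delta-\delta_0$ truncated to $[-B,B]$. On $\{|\xi|\le B\}$, (C1) and Taylor's formula give
\[
L(\delta-\tau)\ge L(\xi+\ep^2g)\ge L(\xi)+\ep^2gL'(\xi)+(1-\kappa)\ep^4g^2 .
\]
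On the complement $L(\delta-\tau)\ge0$, and the right side contributes $O(\ep^\infty)$ in expectation. Therefore
\begin{equation}\label{Gam}
\Gamma(\theta,\tau):=-\ep^{-2}E[L'(\xi)g]-(1-\kappa)Eg^2\ge\Delta(\theta,\tau)-o(1)\ge-o(1)
\end{equation}
uniformly on $K_m\times\R$. Also $|\Gamma|\le C\ep^{-4}$ everywhere.

\emph{Step 2: the integrated gain.} Put $M^2=\int E_{\theta,\tau}g^2\,d\Pi$ and
\[
F(y,s)=E[u(\xi)g(y,s+\xi)]=\int g(y,t)\,(uk)(t-s)\,dt .
\]
Both $F$ and $\dot F(y,s)=E[L'(\xi)g(y,s+\xi)]/(2\ep^2)$ are bounded, while $q$ and $\dot q$ are integrable. Integration by parts in $s$, the Cauchy--Schwarz inequality and $Eu(\xi)^2\to1$ give
\[
\int\Gamma\,d\Pi=2\iint F\dot q\,dy\,ds-(1-\kappa)M^2\le(2+o(1))M\sqrt I-(1-\kappa)M^2 .
\]
The moment condition gives $\Pi(|\theta|>c_0\sqrt m)=o(\ep^4)$. By (\ref{Gam}) and the condition $\pi_s(\{0\})\ge1$, it follows that
\[
\int\Gamma\,d\Pi\ge\int_{-h}^h\Gamma(0,\tau)\,d\tau-o(1)\ge-o(1).
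\]
These two bounds imply $M\le\frac83\sqrt I+o(1)$. Writing $v(\tau)=E_{0,\tau}g^2$, we obtain
\begin{equation}\label{int}
\int_{-h}^h\Gamma(0,\tau)\,d\tau\le\frac I{1-\kappa}+o(1),\qquad\int_{-h}^hv(\tau)\,d\tau\le8I+o(1).
\end{equation}

\emph{Step 3: analytic continuation.} At $\theta=0$, $\tau=z$, the density of $(Y,S)$ is
\[
\ell_z=\mathrm{const}\cdot S^{m-1}\exp\{-(m+p)z-\tfrac12e^{-2z}(|Y|^2+S^2)\}.
\]
Hence the following integral over the sample space is analytic for $|\mathrm{Im}\,z|<\pi/4$:
\[
G(z)=\int\big[-2\ep^{-2}(\delta_0-z)g-(1-2\kappa)g^2\big]\ell_z .
\]
Since $\ep^{-2}E_{0,\tau}|(L'(\xi)-2\xi)g|\le C\sqrt{v(\tau)}\le\kappa v(\tau)+C$, for real $\tau$ we have
\begin{equation}\label{comp}
-C\le G(\tau)-\Gamma(0,\tau)\le2\kappa v(\tau)+C .
\end{equation}
Now let $\Omega^2=(1+\kappa)\ln(1/\ep)$, $a=\ep\Omega$ and $\chi(z)=e^{-z^2/a^2}$. For $z=\tau+ix$ with $|x|\le a$, put $\tau'=\tau-\frac12\ln\cos2x$. Then $|\chi(z)|\le e\chi(\tau)$, $|z-\tau'|\le2a$, and
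\[
|\ell_z|=(\cos2x)^{-(m+p)/2}\ell_{\tau'}\le Ce^{\Omega^2/2}\ell_{\tau'},
\]
because $ma^2=\Omega^2/2$ and $ma^4\to0$. Thus
\[
|G(z)|\le Ce^{\Omega^2/2}\big[a\ep^{-2}\sqrt{v(\tau')}+v(\tau')\big].
\]
We have $v\le C\ep^{-4}$, and the integral of $\chi$ over $|\tau|>h/2$ is $O(\ep^\infty)$. By (\ref{int}), $\int\chi(\tau)v(\tau')\,d\tau\le C$, and hence $\int\chi(\tau)\sqrt{v(\tau')}\,d\tau\le C\sqrt a$. Consequently
\[
\int|(\chi G)(\tau+ix)|\,d\tau\le C\Omega^{3/2}\ep^{-1/2}e^{\Omega^2/2},\qquad|x|\le a .
\]

\emph{Step 4: the gain at one point.} Apply Lemma \ref{trap} to $\chi G$ with $d=2\pi\ep/\Omega$. Since $2\pi a/d=\Omega^2$, the error is $O(\Omega^{3/2}\ep^{\kappa/2})=o(1)$. By (\ref{Gam}) and (\ref{comp}), $G(jd)\ge\Delta(0,jd)-C$, and $\Delta(0,jd)\ge0$. Moreover $\chi(0)=1$ and $d\sum_j\chi(jd)=O(a)$. Therefore
\[
d\,\Delta(0,0)\le\int\chi G\,d\tau+o(1)\le\frac I{1-\kappa}+16\kappa I+o(1).
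\]
The last inequality follows from (\ref{comp}) and (\ref{int}), since $0\le\chi\le1$ and $\Gamma(0,\tau)\ge-o(1)$ on the real line. Let $m\to\infty$, then $\kappa\to0$, and take the infimum over $\Pi$. \epf

\section{The best possible improvement}\label{s6}
\begin{theorem}\label{general}
In the model (\ref{can}), with $p$ fixed and under (C1) and (C2), we have $\Lambda(K)=\Lambda^*(K)$ and
\[
\lim_{m\to\infty}\sqrt{\frac m{\ln m}}\ \sup_{\delta\ \mathrm{minimax}}\mathrm{RRI}(\delta;0,0)=\frac{\Lambda(K)}{4\pi}.
\]
\end{theorem}
\pf By (\ref{rate}), Lemma \ref{strict} and Theorem \ref{constr} with $\gamma\to0$, the lower limit is at least $\Lambda(K)/(4\pi)$. By Theorem \ref{bound}, the upper limit is at most $\Lambda^*(K)/(4\pi)$. Lemma \ref{dual} closes the gap. \epf

We next bound the constant and show that every active restriction increases it.

\begin{theorem}\label{const}
We have
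\[
4\sqrt p\,(1+1/p)^{-(p+1)/2}\le\Lambda(\R^p)\le2\sqrt{2p}.
\]
If $K\ne\R^p$ and the largest linear subspace contained in $K$ has codimension $r$, then
\[
\Lambda(\R^p)+\tfrac43\le\Lambda(K)\le2\sqrt{2p}+2\sqrt{2r}.
\]
\end{theorem}
\pf \emph{Upper bounds.} Rotate so that $\{0\}\times\R^{p-r}\subset K$, allowing $r=0$. Let $P_0$ denote a unit mass at the origin, let $\alpha,\beta,h>0$, and put
\[
\pi_s=\begin{cases}e^{-\alpha(s-h)}P_0,&s>h,\\ P_0,&|s|\le h,\\ e^{\beta(s+h)}P_0\otimes N_{p-r}(0,(e^{-2h}-e^{2s})I),&s<-h .\end{cases}
\]
For $s<-h$ the law of the last $p-r$ coordinates of $Y$ does not depend on $s$. A centered normal coordinate with variance $e^{2s}$ has information $2$ about $s$. Hence
\begin{equation}\label{Iex}
I(q)=4ph+\alpha+2p/\alpha+\beta+2r/\beta .
\end{equation}
Take the infimum over $\alpha,\beta,h$.

\emph{Lower bound for $\R^p$.} Take $g_-=0$ and $g_+=-ae^{-bU/2}$, where $U=e^{-2s}|y|^2$ and $a,b>0$. Then
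\[
\A g_+=aE\big[e^{-bU/2}(2bU-ae^{-bU/2})\big].
\]
This vanishes at $\theta=0$ if $a=2bp(1+2b)^{p/2}(1+b)^{-p/2-1}$. The integrand changes sign once, from negative to positive, and the noncentral chi-square family has monotone likelihood ratio. So $\A g_+\ge0$ everywhere and the pair is feasible. With $x=b/(1+b)$ we find $J(0)=4px(1-x^2)^{p/2}$. Take $x^2=1/(p+1)$.

\emph{The increment $4/3$.} Rotate so that $K\subset\{\theta_1\ge0\}$, and let $\Pi\in\mathcal P(K)$. Choose $s_0\in(-h,0)$ such that $q(\cdot,s_0)=\varphi_{s_0}*\pi_{s_0}$ a.e.\ and $\int(1+|\theta|^4)\,d\pi_{s_0}<\infty$. Write $I(q)=I_-+I_+$ for the integrals over $s<s_0$ and $s>s_0$.

For $s<s_0$, replace $\pi_s$ by $e^{\beta(s-s_0)}\pi_{s_0}*N_p(0,(e^{2s_0}-e^{2s})I)$. This gives a member of $\mathcal P(\R^p)$ with information $I_++\beta\pi_{s_0}(K)$. Letting $\beta\to0$ shows that $I_+\ge\Lambda(\R^p)$.

Return to $\Pi$, and let $g=\frac43e^{-2s}\min\{y_1,0\}^2$. Then $\dot g=-2g$ and
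\[
\A g=\tfrac{16}9E\big[Z^2(3-Z^2)1(Z<0)\big],\qquad Z\sim N(e^{-s}\theta_1,1).
\]
This is zero at $\theta_1=0$. The integrand is negative below $-\sqrt3$ and nonnegative above it, so $\A g\ge0$ on $K\times\R$. As $g\in L^2(q)$, we may integrate by parts to get
\[
I_-\ge\iint_{s<s_0}(2g\dot q-g^2q)=2\int g(y,s_0)q(y,s_0)\,dy+\int_{s<s_0}\A g\,d\Pi\ge2E_{0,s_0}g(Y,s_0)=\tfrac43 .
\]
Thus $I(q)\ge\Lambda(\R^p)+\frac43$. \epf

\noindent\textit{Proof of Theorem \ref{main}:} An estimator based on the full samples is equivalent to a randomized estimator based on $(Y,S)$. Apply Theorems \ref{general} and \ref{const} with $p=2$, $m=2n-2$, and $K$ equal to $\R^2$ or to a half-plane ($r=1$). \epf

\begin{example}
Under $L_1$ or $L_2$, the best RRI in Theorem \ref{main} is asymptotic to $c\sqrt{\ln n/n}$. Here $0.173<c<0.226$ when $\mu_1^0<\mu_2^0$, and $0.248<c<0.385$ when $\mu_1^0=\mu_2^0$. Estimators that depend only on $(X_2-X_1,S)$ correspond to $p=1$. Thus requiring invariance under a common shift does not change the order.
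\end{example}

\begin{example}
The loss $L(t)=(e^{2t}-1)^2$ is the scaled quadratic loss for $\sigma^2$, and $L_2$ with $a_1=2$ is the entropy loss for $\sigma^2$. Both satisfy (C1) and (C2). The problem of \cite{stein}, with one sample of size $n$, has $p=1$, $K=\R$ and $m=n-1$. Under either loss, the best RRI of a positive minimax estimator of the variance at a prescribed $(\mu,\sigma)$ is asymptotic to $(\Lambda(\R)/4\pi)\sqrt{\ln n/n}$, where $2\le\Lambda(\R)\le2\sqrt2$.
\end{example}

\begin{remark}\label{local}
A gain of this size is necessarily local. By (\ref{Gam}), (\ref{int}) and (\ref{Iex}), for fixed $h>0$ every minimax estimator satisfies
\[
\int_{-h}^h\mathrm{RRI}(\delta;0,\tau)\,d\tau\le\frac{2ph+\sqrt{2p}+\sqrt{2r}+o(1)}m .
\]
\end{remark}

\section{Concluding remarks}
For smooth bowl shaped losses and a fixed number of means, we have found asymptotically how much risk a minimax estimator of normal entropy can save at a prescribed point. The order is $\sqrt{\ln n/n}$. The order $1/n$ at equal means in Section \ref{s2} is therefore a consequence of scale equivariance rather than of minimaxity. The ordering of the means leaves the rate unchanged and raises the constant exactly at the points where the restriction is active.

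The constant is characterized and bounded, but we have not evaluated it in closed form. The estimator (\ref{est}) depends on the prescribed point and is shown to be minimax only for sufficiently large samples. The median estimator of Section \ref{s2} loses a factor of order $\sqrt{\ln n}$ at equal means, but it needs only a guess of $\sigma$ and is minimax under squared error for every $n\ge2$.

\section*{Appendix}
\noindent\textbf{Proof of Lemma \ref{noise}.} (i) Let $\zeta=\frac12\ln(V/m)$, where $V\sim\chi^2_m$. The density of $\zeta/\ep$ is proportional to $e^{-A(x)}$, where
\[
A(x)=(e^{2\ep x}-1-2\ep x)/(4\ep^2).
\]
The function $A$ is convex and nonnegative, $A(0)=0$ and $A(\pm1)\to\frac12$. So $A(x)\ge|x|/4$ for $|x|\ge1$. Also $A(x)=x^2/2+O(\ep|x|^3)$ for $|x|\le\ep^{-1/3}$. These facts give both density estimates for $\zeta$.

Now $\xi=\zeta+z_m$, where $z_m$ minimizes $EL(\zeta+z)$. We have $EL(\zeta)\to0$, and $L$ is bounded away from zero outside each neighbourhood of zero. Hence a minimizer exists for large $m$, and $z_m\to0$. From $Ee^{2\zeta}=1$ we get $E\zeta=O(\ep^2)$. Thus
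\[
0=EL'(\xi)=2z_m+O(\ep^2+z_m^2),
\]
and $z_m=O(\ep^2)$. The estimates therefore carry over to $\xi$.

(ii) Put
\[
\varrho(x)=L'(x)+2\ep^2k'(x)/k(x)=L'(x)-(e^{2(x-z_m)}-1).
\]
Then $E\varrho(\xi)=0$ and $|\varrho(x)|\le C(\ep^2+x^2)e^{C|x|}$, so $E\varrho(\xi)^2=O(\ep^4)$. Moreover $2\ep^2(u(x)-1)k(x)=\int_x^\infty\varrho k$. A variable $\xi$ with a log-concave density on the line satisfies $\mathrm{Var}\,F(\xi)\le12\,\mathrm{Var}(\xi)\,EF'(\xi)^2$ for smooth $F$ (Bobkov \cite{bob}). Our $k$ is log-concave, so for $F'\in C_c^\infty$,
\[
2\ep^2\,|E[(u(\xi)-1)F'(\xi)]|=|\mathrm{Cov}(\varrho(\xi),F(\xi))|\le C\ep^3\{EF'(\xi)^2\}^{1/2}.
\]
By duality, $E(u(\xi)-1)^2=O(\ep^2)$. Finally, $uk$ vanishes at $\pm\infty$ because $EL'(\xi)=0$, and integration by parts gives the identity. \epf

\noindent\textbf{Proof of Lemma \ref{dual}.} We may assume $\Lambda(K)<\infty$. Fix $\lambda>\Lambda(K)$.

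\emph{Step 1: separation.} For some $\kappa>0$, no pair $g_\pm\in C_c^\infty(\R^{p+1})$ has $J(0)>\lambda$ and satisfies the feasibility inequalities with right sides $-\kappa w$, $-\kappa w$ and $-\kappa w(\cdot,0)$. Otherwise we could combine such pairs with the pair of Lemma \ref{strict}, giving the latter weight $O(\kappa)$, and obtain a feasible pair with $J(0)>\Lambda(K)$.

Work in the Banach space
\[
C_0(K\times(-\infty,0])\times C_0(K\times[0,\infty))\times C_0(K)\times\R .
\]
Consider the elements that lie below $(\A g_-/w,\ \A g_+/w,\ J/w(\cdot,0),\ J(0))$ for some $g_\pm\in C_c^\infty$. They form a convex set containing every nonpositive element. This set is disjoint from the open convex set on which the first three components exceed $-\kappa$ everywhere and the last exceeds $\lambda$. A nonzero separating functional must be positive. It thus consists of three finite measures, of total mass $M_0$ say, and a number $c\ge0$. Its infimum on the open set is $c\lambda-\kappa M_0$, and this is nonnegative. Hence $c>0$, and we take $c=1$.

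Divide the three measures by $w$, and add a unit mass at $0$ to the third. We obtain measures $\Pi_\pm$ on $K\times\{\pm s\ge0\}$ and $\nu$ on $K$ such that $\int w\,d\Pi_\pm<\infty$, $\int w(\cdot,0)\,d\nu<\infty$, $\nu(\{0\})\ge1$, and
\[
\int\A g_-\,d\Pi_-+\int\A g_+\,d\Pi_++\int J\,d\nu\le\lambda\qquad\text{for all }g_\pm\in C_c^\infty .
\]

\emph{Step 2: finite information.} We argue as in Huber's variational characterization of Fisher information \cite{hub}. Let $Q_\pm(dy,ds)=\int_K\varphi_s(y-\theta)\,dy\,\Pi_\pm(d\theta,ds)$ and $q_0=\varphi_0*\nu$. By (\ref{lip}), $\int w\,dQ_\pm$ and $\int w(y,0)q_0(y)\,dy$ are finite. The last inequality reads
\[
\sum_\pm\Big[2\mathcal L_\pm(g_\pm)-\int g_\pm^2\,dQ_\pm\Big]\le\lambda,\qquad\mathcal L_\pm(g)=-\int\dot g\,dQ_\pm\mp\int g(y,0)q_0(y)\,dy .
\]
By the Riesz theorem, $\mathcal L_\pm(g)=\int gj_\pm\,dQ_\pm$, where $\sum_\pm\int j_\pm^2\,dQ_\pm\le\lambda$. In the sense of distributions,
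\[
\partial_sQ_\pm=j_\pm Q_\pm\pm q_0(y)\,dy\,P_0(ds).
\]
Take $0\le\phi\in C_c^\infty(\R^p)$, $\phi\not\equiv0$. The measure $\int\phi(y)\,Q_\pm(dy,ds)$ on the line has a Radon measure as its derivative, so it is absolutely continuous. Since $\varphi_s>0$, it has the same null sets as the $s$-marginal of $\Pi_\pm$. Hence $\Pi_-+\Pi_+=\pi_s(d\theta)\,ds$. The mixture $q$ of this measure has weak $s$-derivative equal to $j_\pm q$ on $\{\pm s>0\}$, the two boundary terms cancelling. So $q$ has a version that is locally absolutely continuous in $s$, and $I(q)\le\lambda$. The identity for $Q_+$ shows that $q(\cdot,0)=q_0$ a.e.

\emph{Step 3: truncation.} Fix $\beta>0$. For large $R$ put
\[
a=\beta e^{-2(R+1)},\qquad q_1=e^{-a|y|^2/2}q,\qquad M(s)=\int q_1(y,s)\,dy .
\]
Then $I(q_1)\le\lambda$ and $M(0)<\infty$. For $R\le s\le R+1$ we have $e^{-a|y|^2/2}\le C_\beta w(y,s)$, with $C_\beta$ independent of $R$. So $\int_R^{R+1}M\,ds\to0$ as $R\to\infty$. For $s<t$, Minkowski's inequality gives
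\[
\big(\sqrt{M(s)}-\sqrt{M(t)}\big)^2\le\frac{t-s}4\int_s^t\!\!\int\frac{\dot q^2}q .
\]
Thus, for fixed $R$, $M$ is finite and $M(s)=o(|s|)$ as $s\to-\infty$. Let $\chi$ equal $1$ on $[-R',R]$, vanish outside $[-2R',R+1]$, and be linear in between. Put $q_2=\chi(s)^2q_1$. Choosing first $R$ and then $R'$ large, we get
\[
\sqrt{I(q_2)}\le\sqrt\lambda+2\Big(\int\chi'^2M\,ds\Big)^{1/2}\le\sqrt\lambda+\beta .
\]

To turn $q_2$ into a mixture, let $\rho=(1+ae^{2s})^{-1}$ and $s'=s+\frac12\ln\rho$. Then
\[
e^{-a|y|^2/2}\varphi_s(y-\theta)=\rho^{p/2}e^{-a\rho|\theta|^2/2}\varphi_{s'}(y-\rho\theta),
\]
and $ds'/ds=\rho\ge(1+\beta)^{-1}$ for $s\le R+1$. Define $q_3(y,s')=q_2(y,s)$, and extend it by zero. Since $K$ is a cone, $q_3$ is the mixture of a measure on $K\times\R$. This measure has bounded support in $s'$ and, because of the Gaussian factor, finite moments of all orders. Also $I(q_3)\le(1+\beta)I(q_2)$. At the value of $s'$ that corresponds to $s=0$, the slice of $q_3$ comes from a measure on $K$ with finite moments and with mass at least $(1+\beta)^{-p/2}$ at $0$.

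For any mixture $q$, put $q^t(y,s)=e^{-pt}q(e^{-t}y,s-t)$. This is the mixture of the image measure under $(\theta,s)\mapsto(e^t\theta,s+t)$, and $I(q^t)=I(q)$. Use this map to return the distinguished slice to $s=0$, and multiply by $(1+\beta)^{p/2}$. We obtain the mixture $q_4$ of a measure with finite moments such that
\[
I(q_4)\le(1+\beta)^{1+p/2}(\sqrt\lambda+\beta)^2,\qquad q_4(\cdot,0)=\varphi_0*\tilde\nu ,
\]
where $\tilde\nu$ is a measure on $K$ with finite moments and $\tilde\nu(\{0\})\ge1$.

\emph{Step 4: extending the atom to an interval.} Let $q_5=q_4^{h}$ for $s\ge h$, let $q_5=q_4^{-h}$ for $s\le-h$, and put
\[
q_5(y,s)=\int\varphi_s(y-e^s\theta)\,\tilde\nu(d\theta),\qquad|s|\le h .
\]
The pieces agree at $s=\pm h$. The family $\varphi_s(y-e^s\theta)$ has information $2p+|\theta|^2$ about $s$. By the Cauchy--Schwarz inequality,
\[
I(q_5)\le I(q_4)+2h\int(2p+|\theta|^2)\,d\tilde\nu .
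\]
Thus $q_5$ is the mixture of a member of $\mathcal P(K)$. Let $h\to0$, then $\beta\to0$, and finally $\lambda\downarrow\Lambda(K)$. \epf

\end{document}
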